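# CERTIFYING CONTACT MAPS: SHARP SAMPLE COMPLEXITY THROUGH TANGENT FRONTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contact map networks are universal, so guarantees on unseen data would seem to require a limit on their capacity. For the recovery of initial profiles from folded fronts, we show that contact structure can replace such a limit. We construct $N$ quadratic training profiles in $n$ dimensions with the following property. Suppose that the true evolution followed by the learned inverse is a contact embedding of a fixed box. Suppose also that it returns every point of the training fronts in that box to within $\eta\le 1/10$ in position and action. Then, for every smooth 1-Lipschitz profile supported in the unit ball, the recovered front has a point over each position in the ball within $5\eta+C_nN^{-2/(n+2)}$ of the true value. In particular, it is accurate wherever it is single-valued. The bound does not depend on the Hamiltonian, the horizon, or the size or Lipschitz constant of the model. The exponent is optimal among training fronts of bounded volume. The guarantee fails for general invertible maps. It also fails for contact maps trained on any finite number of pairwise disjoint lifted fronts.

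## 1 INTRODUCTION

A map fitted to a few evolving fronts can be run backward on a front that it has never seen. Symplectic and contact networks make this inverse respect the geometry of the dynamics (Jin et al., 2020; Testa et al., 2025). Anonymous (2026) proves universality for contact networks built from strict lifts and prolongations, and uses them to recover initial profiles from folded Hamilton–Jacobi fronts. That work studies the number of training fronts experimentally. It leaves a sample complexity law open and observes that its structural guarantees give no error bound. We ask how much accuracy can be deduced from contactness and training error alone.

At first sight the answer is none. Lifted fronts have dimension $n$ in a state space of dimension $2n+1$, and a contact map can be altered freely near any point outside them. We show that this pessimism is correct for generic training fronts. It becomes false when the fronts touch one another. Pieces of tangent fronts can be assembled into new fronts, on which the model is already known to be accurate. Contact maps preserve an order among fronts, so the assembled fronts confine the unseen ones.

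The closest earlier result is the quasi-rigidity theorem of Ambrosioni et al. (2026, Corollary 1.1.4). It concerns exact symplectomorphisms supported inside a cotangent disk bundle. If such a map nearly fixes a suitable finite set of fibers, it moves closed exact Lagrangians little in the spectral metric. The fitting error is multiplied by a complexity of the test Lagrangian. Our theorem has a smaller test class and a pointwise conclusion. In exchange, it allows arbitrary conformal factors, needs no support or boundary condition on the map, multiplies the fitting error by 5, and uses the optimal number of fronts. Appendix E discusses further related work.

This paper makes three contributions.

- **Generalization without capacity control.** An explicit family of $O(\varepsilon^{-1-n/2})$ fronts certifies an $\varepsilon$-accurate point of the recovered front over every position, for all 1-Lipschitz profiles supported in the unit ball.
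- **A matching lower bound.** No smaller family of fronts of bounded volume does so, up to a constant. For strict maps and training profiles of bounded curvature, the sharp count is $\varepsilon^{-n/2}$.
- **Necessity of the hypotheses.** Disjoint training fronts give no guarantee, and neither does invertibility without contactness.

## 2 CONTACT DYNAMICS AND THE RECOVERY PROBLEM

**Contact dynamics.** Let $J=J^1(\mathbb R^n)$, $n\ge1$, with coordinates $(x,u,p)$, form $\alpha=du-p\cdot dx$, and front projection $\pi(x,u,p)=(x,u)$. A *contact embedding* of a compact set is a smooth injective map $\Psi$, defined near that set, with $\Psi^*\alpha=e^\lambda\alpha$. It is *strict* if $\lambda=0$. A Hamiltonian $H$ generates the contact flow $\Phi_H^t$ of

$$\dot x=\partial_pH,\qquad \dot p=-\partial_xH-p\,\partial_uH,\qquad \dot u=p\cdot\partial_pH-H. \tag{1}$$

We write $B_R$ for the closed ball of radius $R$ about $0\in\mathbb R^n$ and fix the box

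$$W=B_{20}\times[-20,20]\times B_{20}.$$

The *lifted front* of a profile $f$ is $\Lambda_f=j^1f(B_{20})$, where $j^1f(x)=(x,f(x),\nabla f(x))$. Two lifted fronts meet exactly where their graphs are tangent. The test profiles are

$$\mathcal G=\{g\in C^\infty(\mathbb R^n):\ \operatorname{supp}g\subset B_1,\ |\nabla g|\le1\}.$$

They satisfy $|g|\le1$, and their curvature is unrestricted. The positive constants $C,C_1,\kappa,\delta_0$ depend only on $n$. Numerical constants are not optimized.

**The recovery map.** Let $\Phi_\theta$ be a learned approximation of $\Phi_H^h$. Evolving for $m$ steps and then applying the learned inverse gives

$$\Psi=\Phi_\theta^{-m}\circ\Phi_H^{mh}. \tag{2}$$

The front recovered from the exact terminal jet of $g$ is $\pi\Psi(\Lambda_g)$. The terminal front may have any number of folds. Our only structural assumption is that $\Psi$ is a contact embedding of $W$. For a contact network, this requires its inverse to be regular and injective on the evolved box.

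For a compact training set $\Sigma\subset J$, the *training error* is

$$\eta(\Psi;\Sigma)=\max_{z\in\Sigma\cap W}|\pi\Psi(z)-\pi z|. \tag{3}$$

It is computed from training trajectories without knowing $H$. Errors in the recovered momentum do not enter it.

## 3 TANGENT TRAINING FRONTS

For $0<\delta\le1$, let $\mathcal Q_\delta$ consist of the polynomials

$$q(x)=\tfrac12x\cdot Ax+b\cdot x+c,\qquad A=A^\top,\quad \|A\|\le1,\quad |b|\le25,\quad |c|\le400, \tag{4}$$

for which all entries of $A$, $b/\delta$, and $c/\delta^2$ lie in $(2\cdot n!)^{-1}\mathbb Z$. Here $\|A\|$ is the operator norm. There are $O(1)$ choices of $A$, $O(\delta^{-n})$ of $b$, and $O(\delta^{-2})$ of $c$. The training set

$$\Sigma_\delta=\bigcup_{q\in\mathcal Q_\delta}\Lambda_q$$

therefore consists of $N\le C\delta^{-n-2}$ fronts. In one dimension the proof uses only lines and parabolas of second derivative $\pm1$. The scales $\delta$ and $\delta^2$ make many of them exactly tangent.

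## 4 GENERALIZATION THEORY

**Upper bound.** The first result holds for every model, however it was obtained.

**Theorem 4.1** (Recovery without capacity control)**.** *Let $0<\delta\le\delta_0$. Let $\Psi$ be a contact embedding of $W$ with $\eta=\eta(\Psi;\Sigma_\delta)\le1/10$. For every $g\in\mathcal G$ and every $x_0\in B_1$, the recovered front $\pi\Psi(\Lambda_g)$ contains a point $(x_0,u)$ with*

$$|u-g(x_0)|\le5\eta+C\delta^2. \tag{5}$$

*In particular, if the recovered front over $B_1$ is the graph of a function $\hat g$, then $\|\hat g-g\|_{L^\infty(B_1)}\le5\eta+CN^{-2/(n+2)}$.*

Thus a fitted contact model can return a badly wrong value at $x_0$ only by returning several values there, one of which is accurate. Whether this happens is visible in its output.

Appendices B and C contain the proof. We squeeze $g$ between two cones with vertices near $(x_0,g(x_0))$. A cone has unbounded curvature, but it is the free evolution of a converging wave of bounded curvature. Rounding that wave on a grid of spacing $\delta$ costs $O(\delta^2)$. The rounded wave evolves into a folded front made entirely of training pieces. All its sheets over $x_0$ lie within $O(\delta^2)$ of the vertex, wherever $x_0$ sits in the grid. We express the order between these folded barriers and $g$ by morphisms of sheaves, which any contact embedding of $W$ transports. If the recovered front avoided the gap between the barriers, a certain stalk would vanish. A parity count shows that it does not.

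The rate is faster than the spacing of the data suggests. By a volume count, $N$ fronts of bounded curvature leave holes of radius at least $\kappa N^{-1/(n+1)}$ in $W$. Interpolating across those holes with a Lipschitz bound would give only that slower rate.

**Lower bound.** We measure an immersed Legendrian by the $n$-volume of its $(x,p)$ projection, counted with multiplicity. This is at most its Euclidean volume. The next result allows folded training fronts and several time slices of each trajectory.

**Theorem 4.2** (Indistinguishable profiles)**.** *Let $\Sigma$ be a compact immersed Legendrian, possibly disconnected or with boundary, of volume at most $V$, where $V\ge1$. There are $g,g'\in\mathcal G$ and a compactly supported Hamiltonian $H$, vanishing near $\Sigma$, such that*

$$\Phi_H^1\circ j^1g=j^1g',\qquad \|g-g'\|_{L^1}\ge\kappa V^{-2/(n+2)}.$$

The Hamiltonians $0$ and $H$ produce identical training trajectories. The first evolves $g'$, and the second evolves $g$, to the same terminal jet. No recovery method can tell these cases apart.

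**The sample complexity law.** Define the *ambiguity* of $\Sigma$ as the supremum of $\|g-g'\|_\infty$ over pairs $g,g'\in\mathcal G$ for which some contactomorphism of $J$ fixes $\Sigma$ pointwise and maps $\Lambda_g$ onto $\Lambda_{g'}$. Let $a_N$ be the infimum of the ambiguity over training sets of at most $N$ smooth profiles with $\|D^2f\|\le1$. Define $a_N^{\rm strict}$ in the same way with strict contactomorphisms.

**Corollary 4.3** (Sharp rates)**.** *For all $N\ge1$,*

$$\kappa N^{-2/(n+2)}\le a_N\le CN^{-2/(n+2)},\qquad \kappa N^{-2/n}\le a_N^{\rm strict}\le CN^{-2/n}.$$

At accuracy $\varepsilon$, allowing the action to feed back into the dynamics therefore multiplies the required number of fronts by a factor of order $1/\varepsilon$. Theorem 4.2 and Corollary 4.3 are proved in Appendix D.

## 5 WHY TANGENCY AND CONTACTNESS ARE NEEDED

**Generic fronts.** A *disc* is the image of $B_{20}\times\{0\}\times\{0\}$ under a contact embedding. Lifted fronts are discs, and they remain discs after folding.

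**Theorem 5.1** (Disjoint fronts give no guarantee)**.** *Let $D_1,\dots,D_N$ be pairwise disjoint discs. Let $g,g'$ be smooth profiles whose lifted fronts miss every $D_i$. Some compactly supported contactomorphism fixes every $D_i$ pointwise and maps $\Lambda_g$ onto $\Lambda_{g'}$.*

For example, fix $g,g'$ and smooth training profiles, and add to each training profile an independent random constant with a density. The hypothesis then holds almost surely, because the critical values of a difference of profiles form a null set by Sard's theorem. For such data, any guarantee must use more about the model than its contactness.

**Generic invertible maps.** Contactness cannot be weakened to invertibility or volume preservation.

**Proposition 5.2** (One coupling layer)**.** *For every finite union $\Sigma$ of discs and every $\varepsilon>0$, there are $g\in\mathcal G$ and a smooth map $\Psi(x,u,p)=(x,u+\zeta(x,p),p)$ with the following properties. The map is the identity near $\Sigma$. The recovered front is a graph, and it differs from $g$ by $1$ on all of $B_{1/2}$ except a set of measure less than $\varepsilon$.*

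Both results are proved in Appendix D.

**Extra branches.** Theorem 4.1 cannot be strengthened to a bound on every recovered point. The complement of $\Sigma_\delta$ is connected, since $\Sigma_\delta$ has codimension $n+1\ge2$. A contact isotopy supported in this complement can therefore carry any point of $\Lambda_g\setminus\Sigma_\delta$ arbitrarily far, at zero training error.

## 6 LIMITATIONS AND CONCLUSION

**Scope.** The training error (3) is a maximum over whole fronts. Estimating it from finitely many rays requires a modulus of continuity along the training fronts, though none across them. The test profiles have compact support, so their edges are held by the training profile $q=0$. The terminal test jet is exact, and we do not treat its reconstruction from a noisy projected front. The lower bounds concern the full contact and strict classes. Additional smoothness assumptions on both the dynamics and the model can give better rates.

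**Conclusion.** Exact contact structure yields an error guarantee that general invertible maps lack, provided the training fronts are designed to touch. For the profiles considered here, order $\varepsilon^{-1-n/2}$ fronts of bounded curvature are necessary and sufficient.

## Reproducibility Statement

The paper contains no experiments. Appendix A states the published results that we use, and Appendices B to D prove the new ones.

## References

M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM Journal on Control and Optimization*, 47(2), 2008.

G. Ambrosioni, P. Biran, and O. Cornea. Approximability for Lagrangian submanifolds. arXiv:2601.12506, 2026.

Anonymous. Learning contact maps: Universality and inversion through folded fronts. Submitted to ICLR 2027, 2026.

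M. Bhupal. A partial order on the group of contactomorphisms of $\mathbb R^{2n+1}$ via generating functions. *Turkish Journal of Mathematics*, 25, 2001.

P. Biran. Lagrangian barriers and symplectic embeddings. *Geometric and Functional Analysis*, 11, 2001.

V. Chernov and S. Nemirovski. Legendrian links, causality, and the Low conjecture. *Geometric and Functional Analysis*, 19, 2010.

S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In *IEEE Conference on Decision and Control*, 2011.

H. Geiges. *An Introduction to Contact Topology*. Cambridge University Press, 2008.

S. Guillermou. Sheaves and symplectic geometry of cotangent bundles. arXiv:1905.07341, 2019.

S. Guillermou, M. Kashiwara, and P. Schapira. Sheaf quantization of Hamiltonian isotopies and applications to nondisplaceability problems. *Duke Mathematical Journal*, 161(2), 2012.

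S. Guillermou, C. Viterbo, and B. Zhang. Density of fibers for the filtered Fukaya category of $T^*N$. arXiv:2602.21759, 2026.

P. Jin, Z. Zhang, A. Zhu, Y. Tang, and G. E. Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks*, 132, 2020.

M. Kashiwara and P. Schapira. *Sheaves on Manifolds*. Springer, 1990.

N. B. Kovachki, S. Lanthaler, and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.

E. Opshtein. Legendrian barriers in prequantization bundles. arXiv:2512.18808, 2025.

E. Opshtein and F. Schlenk. Liouville polarizations and the rigidity of their Lagrangian skeleta in dimension 4. arXiv:2407.09408, 2024.

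A. Testa, S. Hauberg, T. Asfour, and L. Rozo. Geometric contact flows: Contactomorphisms for dynamics and control. In *International Conference on Machine Learning*, 2025.

## A Contact Geometry and Sheaf Conventions

**Contact discs.** The dilations $d_t(x,u,p)=(tx,t^2u,tp)$, $t>0$, and the translations $(x,u,p)\mapsto(x+a,u+b\cdot x+c,p+b)$ are contact. Call a compact set $A$ *star-shaped* if $d_tA\subset A$ for $0\le t\le1$. The following is a form of the standard contact disc theorem (Geiges, 2008, Section 2.6).

**Lemma A.1** (Extension)**.** *Let $A_1,\dots,A_k$ be star-shaped. Let $(e_i)$ and $(e_i')$ be families of contact embeddings of the $A_i$ into $J$, each family having pairwise disjoint images. Some compactly supported contact isotopy ends at a map $\Xi$ with $\Xi\circ e_i=e_i'$ on $A_i$ for all $i$.*

*Proof.* A smooth path of such families extends to an ambient isotopy by cutting off its contact Hamiltonians. It therefore suffices to connect the two families.

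Precomposition with $d_t$ shrinks the images toward their centers $e_i(0)$. Translations move sufficiently small images along any path of distinct centers. We may thus assume $e_i(0)=e_i'(0)$ and treat each center separately. After a translation, it remains to connect a contact germ $e$ with $e(0)=0$ to the identity through such germs.

The $u$-component of $e$ has no linear term in $(x,p)$, because $e^*\alpha$ is a multiple of $du$ at $0$. Hence $d_t^{-1}\circ e\circ d_t$ extends smoothly to $t=0$. The limit is a dilation composed with the strict lift of a linear symplectic map, and these maps form a connected group. Precomposition with a small dilation keeps the resulting path near its center. □

**Sheaves.** A *sheaf* means an object of the bounded derived category of sheaves of $\mathbb Z/2$-vector spaces on $\mathbb R^n_x\times\mathbb R_u$. We identify $(x,u,p)$ with the positive ray of $du-p\cdot dx$ at $(x,u)$. For every sheaf $G$ below, the microsupport outside the zero section consists of such rays. We denote it by $\operatorname{ss}G\subset J$. Let $E_f$ be the constant sheaf on the open set $\{u<f(x)\}$, extended by zero. If $f\le f'$, there is a natural morphism $E_f\to E_{f'}$.

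We use four known facts. They come from Kashiwara & Schapira (1990) and Guillermou et al. (2012), and the section numbers refer to the latter.

- **(S1) Microsupport** (Section 1.2). For $f\in C^1$, $\operatorname{ss}E_f=j^1f(\mathbb R^n)$. A sheaf $G$ is locally constant off $\pi(\operatorname{ss}G)$. In a distinguished triangle, the microsupport of each term lies in the union of the other two.
- **(S2) Vertical lines** (Sections 1.4–1.5). If $G$ vanishes for large $u$ on a vertical line $\ell$, then $R\Gamma((a,\infty);G|_\ell)=0$ for every $a$. Indeed, $\ell$ is noncharacteristic, so $-du$ is outside the microsupport of $G|_\ell$, and the microlocal Morse lemma applies to $-u$.
- **(S3) Quantization** (Section 3). A compactly supported contact isotopy of $J$ ending at $\Xi$ induces an exact equivalence $K_\Xi$ of the category of sheaves, with $\operatorname{ss}(K_\Xi G)=\Xi(\operatorname{ss}G)$. Moreover, $K_\Xi G\simeq G$ outside a compact set.
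- **(S4) Simple sheaves** (Sections 1.10 and 3). For smooth $f$, the sheaf $E_f$ is simple along its microsupport, and $K_\Xi$ preserves simplicity along smooth Legendrians. Suppose that, over a small open set, a simple sheaf has as microsupport the jet of one smooth function. Then its stalks on the two sides of the graph lie in a distinguished triangle whose third term has total dimension one.

**Lemma A.2** (Graph sheaves)**.** *Let $f\in C^1$ have compact support. If $\operatorname{ss}G\subset j^1f(\mathbb R^n)$ and $G\simeq E_0$ outside a compact set, then $G\simeq E_f$.*

*Proof.* By (S1), $G$ vanishes above the graph and is the constant sheaf $\mathbb Z/2$ on the contractible region below it. Its stalk at $(x,f(x))$ is therefore the limit of $R\Gamma((a,\infty);G|_{\{x\}\times\mathbb R})$ as $a\uparrow f(x)$. This vanishes by (S2). So $G$ is the extension by zero of its restriction to $\{u<f\}$. □

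## B Folded Barriers

Let $F(x,u,p)=(x+p,\ u+|p|^2/2,\ p)$ be the time-one flow of $|p|^2/2$.

**Lemma B.1** (Barriers near the training set)**.** *Let $\delta\le\delta_0$, $x_0\in B_1$, and $c\in[-4,1]$. For all sufficiently small $\tau>0$ there is a smooth function $s=s_{c,\tau}$, nondecreasing in $c$ and supported in $B_{13}$, with $|s|\le8$ and $|\nabla s|\le4$. The set $L_\tau=F(\Lambda_s)\subset W$ and the function $s$ satisfy the following.*

*(a) Every limit point of $L_\tau$ as $\tau\to0$ lies in $\Sigma_\delta\cap W$.*

*(b) If $(x,u,p)\in L_\tau$ and $|x-x_0|\le t\le1$, then $|u-c|\le4t+C\delta^2$.*

*(c) There are $C^1$ functions $\psi,f$ supported in $B_{13}$ such that $|\nabla\psi|\le4$, $s\le\psi$, and $F(j^1\psi(\mathbb R^n))=j^1f(\mathbb R^n)$. Moreover, $f\le g$ for every $g\in\mathcal G$ with $g(x_0)\ge c+6\delta^2$.*

*Proof.* **A converging wave.** Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,3]$, $\chi=0$ on $[10,\infty)$, and $|\chi''|\le1/7$. Then $|\chi'|\le1/2$. With $r=|w-x_0|$, put

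$$\varphi(w)=\begin{cases}c-\tfrac12r^2+\tfrac32(r-2)_+^2,&r\le3,\\ (c-3)\chi(r),&r\ge3.\end{cases}$$

This function is nondecreasing in $c$ and has a uniformly Lipschitz gradient. It satisfies $|\varphi|\le7$ and $|\nabla\varphi|\le7/2$, and $\varphi\le0$ for $r\ge2$. The function $\Theta=\varphi+r^2/2$ is convex and nondecreasing in $r$, hence convex in $w$. Directly,

$$\Theta-c=\tfrac16|\nabla\Theta|^2\quad(r\le3),\qquad |\nabla\Theta|\ge3\quad(r\ge3). \tag{6}$$

Set $\psi=(1-\delta^2)\varphi$. Then $\psi+|w|^2/2$ is strongly convex. Consequently

$$f(x)=\min_w\big[\psi(w)+\tfrac12|x-w|^2\big]$$

is $C^1$, its minimizer is the unique solution of $x=w+\nabla\psi(w)$, and $j^1f(x)=F(j^1\psi(w))$. In particular, $f=0$ for $|x-x_0|\ge10$.

Let $g$ be as in (c) and put $d=|x-x_0|$. If $d\ge2$, then $f(x)\le\psi(x)\le0=g(x)$. If $d\le2$, take $w$ at distance $2$ from $x_0$ on a ray through $x$. This gives

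$$f(x)\le(1-\delta^2)(c-2)+\tfrac12(2-d)^2\le c+6\delta^2-d\le g(x).$$

**Rounding.** Triangulate $\mathbb R^n$ by the simplices with vertices

$$v,\quad v+\delta e_{\sigma(1)},\quad v+\delta(e_{\sigma(1)}+e_{\sigma(2)}),\quad\dots,$$

where $v\in\delta\mathbb Z^n$ and $\sigma$ is a permutation. Assume $\delta\sqrt n\le1/4$. Let $\bar s$ be piecewise affine with vertex values

$$\bar s(v)=\delta^2\big(\lfloor\varphi(v)/\delta^2\rfloor-M\big)\ \text{ if }|v-x_0|\le11,\qquad \bar s(v)=0\ \text{ otherwise}.$$

The piecewise affine interpolant of $\varphi$ is within $C\delta^2$ of $\psi$. We can therefore fix an integer $M=M(n)$ such that $\bar s<\psi$ for $r\le10.5$. Also $\bar s\le0=\psi$ for $r\ge10.25$. All vertex values are within $(M+1)\delta^2$ of those of $\varphi$, so on every simplex

$$|\bar s-\varphi|\le C\delta^2,\qquad |\nabla\bar s-\nabla\varphi|\le C\delta. \tag{7}$$

Let $s$ be the convolution of $\bar s$ with a nonnegative mollifier of radius $\tau\le\delta^2$. It satisfies (7) with a larger $C$. The stated support, bounds, and monotonicity follow for small $\delta_0$. For small $\tau$, the two inequalities between $\bar s$ and $\psi$ give $s\le\psi$ everywhere. This proves (c).

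**Proof of (b).** A point of $L_\tau$ has $x=w+\nabla s(w)$ and $u=s(w)+|x-w|^2/2$. By (7), $|\nabla\Theta(w)|\le t+C\delta<3$. Thus $r<3$ by (6), and

$$|u-c|\le C\delta^2+\tfrac16(t+C\delta)^2+3t+\tfrac12t^2.$$

The last two terms bound the difference between $|x-w|^2/2$ and $r^2/2$. Since $\frac16(t+C\delta)^2\le\frac13t^2+\frac13C^2\delta^2$ and $t\le1$, this proves (b).

**Proof of (a).** A limit point has the form $(x,u,p)=F(w,\bar s(w),p)$. Here $w\in B_{20}$, and $p$ is a convex combination of the gradients of $\bar s$ on the closed $n$-simplices containing $w$.

Consider the smallest face containing $w$. Its vertices, starting from some $v\in\delta\mathbb Z^n$, have successive differences $\delta\mathbf 1_{S_1},\dots,\delta\mathbf 1_{S_k}$. The sets $S_i\subset\{1,\dots,n\}$ are nonempty and disjoint, and $k=0$ is allowed. The orthogonal projection onto the direction of the face and the gradient of $\bar s$ along it are

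$$\Pi=\sum_i\frac{\mathbf 1_{S_i}\mathbf 1_{S_i}^\top}{|S_i|},\qquad \beta=\delta\sum_i\frac{m_i\mathbf 1_{S_i}}{|S_i|},\qquad m_i\in\mathbb Z.$$

Every simplex containing $w$ contains this face, so $\Pi p=\beta$. From $x=w+p$ we obtain

$$(I-\Pi)p=(I-\Pi)(x-v),\qquad w-v=\Pi(x-v)-\beta.$$

Substituting into $u=\bar s(v)+\beta\cdot(w-v)+|p|^2/2$ shows that $(x,u,p)=j^1q(x)$, where

$$q(x)=\bar s(v)-\tfrac12|\beta|^2+\beta\cdot(x-v)+\tfrac12(x-v)\cdot(I-\Pi)(x-v).$$

Each $|S_i|$ divides $n!$, and $|\beta|^2=\delta^2\sum_i m_i^2/|S_i|$. Hence the coefficients of $q$ lie in the required lattices. The bounds $|v|\le21$, $|\beta|\le4$, and $|\bar s|\le8$ give (4). Finally, the limit point belongs to the closed set $W$, so $x\in B_{20}$. □

## C Proof of the Recovery Bound

*Proof of Theorem 4.1.* Fix $g$ and $x_0$, and let $\ell=\{x_0\}\times\mathbb R$.

**Four fronts.** Apply Lemma B.1, with a common $\tau$, to the three heights

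$$-4,\qquad g(x_0)-6\delta^2,\qquad -g(x_0)-6\delta^2.$$

Denote the resulting functions by $s_i,\psi_i,f_i$ for $i=0,1,3$, respectively. Then

$$s_0\le s_1\le\psi_1,\qquad f_1\le g\le-f_3,\qquad -\psi_3\le-s_3. \tag{8}$$

Define

$$L_0=F(\Lambda_{s_0}),\quad L_1=F(\Lambda_{s_1}),\quad L_2=\Lambda_g,\quad L_3=F^{-1}(\Lambda_{-s_3}),\qquad \Gamma_i=\pi\Psi(L_i).$$

The reflection $(x,u,p)\mapsto(x,-u,-p)$ preserves $\Sigma_\delta$ and $W$, and it conjugates $F$ to $F^{-1}$. So Lemma B.1 also applies to $L_3$, with heights reversed. Put $c_0=-4$, $c_1=g(x_0)-6\delta^2$, and $c_3=g(x_0)+6\delta^2$.

By part (a) and continuity of $\Psi$, we can take $\tau$ so small that

$$|\pi\Psi(z)-\pi z|\le\eta+\delta^2\qquad\text{on }L_0\cup L_1\cup L_3. \tag{9}$$

Only $\tau$ depends on the modulus of continuity of $\Psi$. Part (b), with $t=\eta+\delta^2$, now gives

$$|u-c_i|\le5\eta+C_1\delta^2\qquad\text{whenever }(x_0,u)\in\Gamma_i,\quad i=0,1,3.$$

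Set $\rho=5\eta+(C_1+7)\delta^2$, which is at most $1$ for small $\delta_0$. Let

$$I=\{x_0\}\times\big(g(x_0)-\rho,\ g(x_0)+\rho\big).$$

Then $\Gamma_0\cap\ell$ lies below $I$, and $(\Gamma_1\cup\Gamma_3)\cap\ell$ is a compact subset of $I$. Choose $z_*\in I$ below this compact subset. It suffices to show that $\Gamma_2$ meets $I$. Suppose that it does not.

**Four sheaves.** Multiply $\pm|p|^2/2$ by a cutoff equal to one on a large ball. The resulting compactly supported flows fix $\{p=0\}$, and their time-one maps agree with $F^{\pm1}$ on all the jets used here. Let $K_\pm$ be their quantizations from (S3). Set

$$G_0=K_+E_{s_0},\qquad G_1=K_+E_{s_1},\qquad G_2=E_g,\qquad G_3=K_-E_{-s_3}.$$

Each $G_i$ is simple along the smooth embedded Legendrian $L_i\cup Z$, where $Z=\{(x,0,0):|x|>20\}$.

Lemmas A.2 and B.1(c) give $K_+E_{\psi_1}\simeq E_{f_1}$ and $K_-E_{-\psi_3}\simeq E_{-f_3}$. Hence (8) yields morphisms

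$$G_0\to G_1\to E_{f_1}\to G_2\to E_{-f_3}\to G_3. \tag{10}$$

All functions in (8) are supported in $B_{13}$, and $F^{\pm1}$ moves the relevant positions by at most $4$. So the cone of each arrow has compact support, and its microsupport lies over $B_{17}$. By the octahedral axiom and (S1), the same holds for each composite. The microsupport of the cone of $G_i\to G_j$ also lies in $L_i\cup L_j\cup Z$. It therefore lies in $L_i\cup L_j$.

By Lemma A.1, $\Psi|_W$ extends to the end map $\Xi$ of a compactly supported contact isotopy. Apply $K_\Xi$ to (10), and represent the result by chain maps between injective resolutions. For $i<j$, let $C_{ij}$ be the mapping cone of $K_\Xi G_i\to K_\Xi G_j$. Then

$$C_{ij}\text{ has compact support and is locally constant off }\Gamma_i\cup\Gamma_j. \tag{11}$$

The uncontrolled set $\Xi(Z)$ does not appear in (11). There are natural maps $C_{01}\to C_{02}\to C_{03}$, and the cone of their composite is $C_{13}$.

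**The stalk of $C_{03}$ at $z_*$ vanishes.** The downward ray from $z_*$ misses $\Gamma_1\cup\Gamma_3$. By (11), $(C_{13})_{z_*}=0$. Thus $(C_{01})_{z_*}\to(C_{03})_{z_*}$ is an isomorphism, and

$$H^*(C_{02})_{z_*}\longrightarrow H^*(C_{03})_{z_*} \tag{12}$$

is surjective.

The interval $I$ misses $\Gamma_0\cup\Gamma_2$, so $C_{02}$ is locally constant on it. Therefore $R\Gamma(I;C_{02})\to(C_{02})_{z_*}$ is an isomorphism, and (12) factors through $H^*(I;C_{03})$. By (11), $C_{03}$ vanishes on $\ell$ near and above the upper endpoint of $I$. Hence (S2) gives

$$R\Gamma(I;C_{03})=R\Gamma\big((g(x_0)-\rho,\infty);C_{03}|_\ell\big)=0.$$

The surjection (12) is thus zero, so $(C_{03})_{z_*}=0$. Since $z_*\notin\Gamma_0\cup\Gamma_3$, the sheaf $C_{03}$ vanishes near $z_*$. Equivalently,

$$K_\Xi G_0\simeq K_\Xi G_3\quad\text{near }z_*. \tag{13}$$

**Parity.** For $i=0,3$, the Legendrian $\Xi(L_i\cup Z)$ projects properly to $\mathbb R^n_x$. Choose a common regular value $x'$ close to $x_0$. Near $x'$, each Legendrian is a finite disjoint union of jets of smooth functions. Two functions belonging to the same Legendrian have different gradients wherever their values agree. After moving $x'$ slightly, their values at $x'$ are therefore distinct. Choose $z'$ over $x'$, close to $z_*$ and on neither front.

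The stalks of $K_\Xi G_i$ vanish for large $u$. Descend the vertical line to $z'$ and apply (S4) at each sheet. The total dimension of $H^*(K_\Xi G_i)_{z'}$ is then finite and has the parity of the number of sheets above $z'$.

The sheets from $\Xi(Z)$ are the same for $i=0$ and $i=3$. By compactness, when $z'$ is close enough to $z_*$, all sheets of $\Gamma_0$ over $x'$ lie below $z'$ and all sheets of $\Gamma_3$ lie above it. The latter correspond to the preimages of $x'$ under the position component of

$$w\longmapsto\Psi\big(F^{-1}(j^1(-s_3)(w))\big),\qquad w\in B_{20}.$$

By (9), this component moves points of $\partial B_{20}$ by less than $1$. Its degree at $x'$ is one, so the number of preimages is odd. The two stalks at $z'$ have dimensions of opposite parity, contradicting (13).

Thus $\Gamma_2$ meets $I$, which proves (5). The last assertion follows from $N\le C\delta^{-n-2}$. □

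## D Proofs of the Lower Bounds and Counterexamples

Fix a smooth cutoff $\chi_0$ supported in $B_1$ and equal to one near $B_{1/2}$. Choose $a>0$ so that $g_{b,c}=\chi_0(x)(c+b\cdot x)$ has gradient at most $1/2$ whenever $|b|,|c|\le a$. Fix also a nonzero smooth $\omega\ge0$, supported in the interior of $B_1$, with $|\nabla\omega|\le1$.

*Proof of Theorem 4.2.* Let $\delta\le1/4$. For $(y,b,c)\in\Omega=B_{1/4}\times B_a\times[-a,a]$, raising a bump on $g_{b,c}$ sweeps out the compact set

$$S(y,b,c)=\Big\{j^1\Big(g_{b,c}+t\delta^2\omega\big(\tfrac{\cdot-y}{\delta}\big)\Big)(x):\ |x-y|\le\delta,\ 0\le t\le1\Big\}.$$

Call $(y,b,c)$ *blocked* if this set meets $\Sigma$. Write the immersion of $\Sigma$ as $\sigma\mapsto(X,U,P)$. Every blocked triple is in the image of the map that sends $(\sigma,\xi,t)$, with $\xi\in B_1$ and $t\in[0,1]$, to

$$y=X-\delta\xi,\qquad b=P-t\delta\nabla\omega(\xi),\qquad c=U-b\cdot X-t\delta^2\omega(\xi).$$

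The Legendrian relation $dU=P\cdot dX$ gives

$$dc=t\delta\,\nabla\omega\cdot dy-X\cdot db-\delta^2\omega\,dt.$$

The absolute Jacobian is therefore $\delta^2\omega\,|\det\partial(y,b)/\partial(\sigma,\xi)|$. The $n$ columns corresponding to $\xi$ have size $O(\delta)$. The other $n$ columns span the volume element of $(X,P)$. By the area formula, the blocked set has measure at most $C\delta^{n+2}V$.

Take $\delta$ to be a small constant multiple of $V^{-1/(n+2)}$, so that less than half of $\Omega$ is blocked. By Fubini's theorem, for some $(b,c)$ at least half of the points $y\in B_{1/4}$ are unblocked. A maximal $3\delta$-separated set $\{y_j\}$ of these points has at least $\kappa\delta^{-n}$ elements. Put

$$g=g_{b,c},\qquad \nu=\delta^2\sum_j\omega\big(\tfrac{\cdot-y_j}{\delta}\big),\qquad g'=g+\nu.$$

Both profiles lie in $\mathcal G$, and $\|\nu\|_{L^1}$ is at least a constant multiple of $\delta^2$.

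Choose a compactly supported cutoff $\zeta$ that equals one near $\bigcup_jS(y_j,b,c)$ and vanishes near $\Sigma$. Let $H=-\zeta\,\nu(x)$. On the swept sets, (1) reads $\dot x=0$, $\dot u=\nu$, $\dot p=\nabla\nu$. Near all other points of $j^1g$, the Hamiltonian vanishes. Thus $\Phi_H^t\circ j^1g=j^1(g+t\nu)$ for $0\le t\le1$. □

*Proof of Corollary 4.3.* The upper bound on $a_N$ is Theorem 4.1 with $\eta=0$. Small $N$ is covered by $a_N\le2$. A profile with $\|D^2f\|\le1$ has volume at most $C$, so Theorem 4.2 gives the lower bound.

A strict map commutes with translations in $u$. If it fixes the $O(\delta^{-n})$ fronts in (4) with $c=0$, it fixes all of $\Sigma_\delta$. This gives the strict upper bound.

For the strict lower bound, call $(y,b)$ blocked if the $(x,p)$ projections of $S(y,b,0)$ and $\Sigma$ meet. This requires $|b-\nabla f(y)|\le2\delta$ for some training profile $f$. The blocked set thus has measure at most $CN\delta^n$. Repeat the preceding construction with $\delta$ a small multiple of $N^{-1/n}$ and with a cutoff $\zeta(x,p)$. The Hamiltonian is then independent of $u$, and its flow is strict. □

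*Proof of Theorem 5.1.* The flat disc is star-shaped. Let $e_i$ embed it as $D_i$, and put $e_f(x,u,p)=(x,u+f(x),p+\nabla f(x))$. Apply Lemma A.1 to the families $(e_1,\dots,e_N,e_g)$ and $(e_1,\dots,e_N,e_{g'})$. □

*Proof of Proposition 5.2.* The $(x,p)$ projection $Y$ of $\Sigma$ is a compact null set in $\mathbb R^{2n}$. Choose $b\in B_a$ such that $Y_b=\{x:(x,b)\in Y\}$ is null. Choose a compact $A\subset B_{1/2}\setminus Y_b$ that omits measure less than $\varepsilon$. Let $\zeta$ vanish near $Y$ and equal one on $A\times\{b\}$. For $g=g_{b,0}$, the recovered front is the graph of $g+\zeta(x,\nabla g)$, which equals $g+1$ on $A$. □

## E Additional Related Work

**Barriers and order.** The rigidity of fine Lagrangian skeleta goes back to Biran (2001). Opshtein & Schlenk (2024) and Opshtein (2025) construct Legendrian barriers, which force short Reeb chords. The set $\Sigma_\delta$ is in the same spirit. Theorem 4.1, however, concerns a single embedding that fits the skeleton only approximately and need not be isotopic to the identity in its complement. Guillermou et al. (2026) use sheaves to prove a density theorem for iterated cones of fibers, related to the result of Ambrosioni et al. (2026). The fibers in the latter work are pairwise disjoint. This is consistent with Theorem 5.1, because the support condition there holds the fibers at the boundary.

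The invariant order among fronts is developed by Bhupal (2001) and Chernov & Nemirovski (2010), among others. Its expression by morphisms of sheaves follows Guillermou et al. (2012). Reading a distinguished branch from vertical stalks is the idea behind sheaf-theoretic graph selectors (Guillermou, 2019). The new ingredients here are the folded lattice barriers and the local argument that tolerates fitting error.

**Hamilton–Jacobi approximation.** Passing between cones and functions of bounded curvature by free evolution is the mechanism of Lasry & Lions (1986). Quadratic test functions are standard in max-plus methods (Akian et al., 2008), where the exponent $2/n$ also arises (Gaubert et al., 2011). Those methods prescribe a max-plus linear approximation, whereas we constrain every contact map that fits the data. Operator learning over general Lipschitz classes admits no algebraic sample rate (Kovachki et al., 2024). Lanthaler & Stuart (2023) use characteristics to obtain algebraic complexity for Hamilton–Jacobi equations, with smooth Hamiltonians and before caustics form.
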